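# Sorted CRPS Learning under Bounded Densities: A Phase Transition at Five Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

CRPS learning combines $K$ quantile forecasts with convex weights that depend on the probability level, and then sorts the result. Its guarantees refer to the best weights *before* sorting. We study the regret against the best weights *after* sorting. This benchmark is stronger, and it also dominates every linear pool. Suppose that outcomes and forecasts lie in $[0,1]$, the outcomes have bounded conditional densities, $K$ is fixed, and the forecaster may report any distribution. We prove that the minimax expected regret over $T$ rounds is of order $T^{1/3}$ for $2\le K\le4$, of order $T^{1/3}(\log T)^{2/3}$ for $K=5$, and of order $T^{(K-2)/(2K-1)}$ for $K\ge6$. The lower bounds hold for iid data with densities arbitrarily close to uniform. The matching procedure is not computationally efficient. We also give an example in which pointwise optimal weights, computed from past rounds and then sorted, incur linear regret.

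## 1. Introduction

Distribution forecasts are usually combined by averaging either probabilities or quantiles (Lichtendahl et al., 2013). Berrisch and Ziel (2023) average quantiles with weights that vary with the probability level, and they evaluate the result by the continuous ranked probability score (CRPS). Their Theorem 1 bounds the cumulative regret of Bernstein online aggregation (BOA) against the best pointwise convex weights. The bound is of order $\sqrt{T\log K}$, up to an iterated logarithm.

Quantiles combined in this way may cross, so their algorithm sorts them. Sorting never increases the integrated quantile loss (Chernozhukov et al., 2010; Fakoor et al., 2023). However, only the forecaster receives this benefit, because the benchmark stays unsorted. The guarantee therefore does not say how close we get to the best forecast that weighting and sorting can produce.

Known online guarantees concern other benchmarks. V'yugin and Trunov (2019) obtain constant CRPS regret against the best expert, and Dhanuka et al. (2026) obtain logarithmic regret against the best fixed mixture. Kim et al. (2026) compete with finitely many quantile forecasters under a large class of proper losses at a square-root rate. In batch settings, Dombry and Zaoui (2024) bound the CRPS error of selection and convex aggregation. Pic et al. (2023) and Kunkel et al. (2026) derive minimax rates under smoothness in covariates. Closest to our benchmark are Fakoor et al. (2023), who train quantile combinations through a sorting layer and assess them empirically. We are not aware of an earlier regret analysis for it.

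For outcomes and forecasts in $[0,1]$ and fixed $K$, we

i) show that sorting turns pointwise weighting into a mixture model, whose closure contains all linear pools;

ii) give an example in which pointwise optimal learning from past rounds, followed by sorting, has regret $T/48+o(T)$;

iii) prove a regret lower bound for all procedures, which changes its form at $K=5$;

iv) match this bound up to constants when the conditional densities are bounded, using a procedure that may report any distribution.

Section 2 defines the benchmarks and Section 3 compares them. Section 4 presents the lower bound and the matching procedure. Section 5 concludes. All proofs are in the Appendix.

## 2. Relevant Aspects on Sorted Combination

### 2.1 Notation and setting

Let $K\ge2$ and $d=K-1$, and let $\Delta_K$ be the set of convex weight vectors. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the sum and maximum norms, and $\|\cdot\|$ for the $L^2$ norm of a function.

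In round $t$ the experts report $q_t=(q_{t,1},\dots,q_{t,K})'$. Each $q_{t,k}:(0,1)\to[0,1]$ is a nondecreasing, left-continuous quantile function that is measurable with respect to the available information $\mathcal F_{t-1}$. A *procedure* uses $q_t$ and the earlier rounds to report a distribution function $\widetilde F_t$ on $[0,1]$. It may know $T$ and may randomize. Then the $\mathcal F_t$-measurable outcome $Y_t\in[0,1]$ is revealed.

We denote by $F_t$ the conditional distribution function of $Y_t$ given $\mathcal F_{t-1}$. For $0\le\gamma<1<\Gamma<\infty$ we consider the assumption

**D$(\gamma,\Gamma)$:** every $F_t$ has a density with values in $[\gamma,\Gamma]$ on $[0,1]$.

In an *iid setting*, the pairs $(Z_t,Y_t)$ are iid, where the input $Z_t$ is revealed before $Y_t$ and determines $q_t$.

For a measurable weight function $w:(0,1)\to\Delta_K$, sorting the curve $p\mapsto w(p)'q_t(p)$ gives the quantile function of
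$$F_t^w(x)=\int_0^1\mathbb 1\{w(p)'q_t(p)\le x\}\,dp .$$

### 2.2 Risk and benchmarks

With the quantile loss $\mathrm{QL}_p(z,y)=(z-y)^+-p(z-y)$, we have
$$\mathrm{CRPS}(G,y)=\|G-\mathbb 1\{y\le\cdot\}\|^2=2\int_0^1\mathrm{QL}_p(G^{-1}(p),y)\,dp .$$
The risk of a procedure is $\widetilde{\mathcal R}_T=\sum_{t=1}^T\mathbb E[\mathrm{CRPS}(\widetilde F_t,Y_t)\mid\mathcal F_{t-1}]$. The pointwise benchmark of Berrisch and Ziel (2023) and the sorted benchmark are
$$\mathcal R_{T,\mathrm{pw}}=2\int_0^1\min_{w\in\Delta_K}\sum_{t=1}^T\mathbb E[\mathrm{QL}_p(w'q_t(p),Y_t)\mid\mathcal F_{t-1}]\,dp,$$
$$\mathcal R_{T,\mathrm{sort}}=\inf_{w(\cdot)}\sum_{t=1}^T\mathbb E[\mathrm{CRPS}(F_t^w,Y_t)\mid\mathcal F_{t-1}].$$
The infimum is measurable, since by $L^1$-continuity it can be restricted to countably many step functions. The conditional risk of a forecast $G$ equals $\|G-F_t\|^2+\int F_t(1-F_t)$. Hence the regret is
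$$\mathrm{Reg}_T=\widetilde{\mathcal R}_T-\mathcal R_{T,\mathrm{sort}}=\sum_{t=1}^T\|\widetilde F_t-F_t\|^2-\inf_w\sum_{t=1}^T\|F_t^w-F_t\|^2. \tag{1}$$

Applications use a grid of levels $p_i=i/(M+1)$. Weights $W=(W_1,\dots,W_M)\in\Delta_K^M$ then give the sorted forecast
$$F_t^W=\frac1M\sum_{i=1}^M\mathbb 1\{W_i'q_t(p_i)\le\cdot\}.$$
The *grid benchmark* uses $F_t^W$ in place of $F_t^w$ and is also scored by the CRPS.

## 3. Fundamentals on Sorted CRPS Learning

### 3.1 The effect of sorting

Let $\mathcal M$ be the set of probability measures on $(0,1)\times\Delta_K$ whose first marginal is uniform. For $\mu\in\mathcal M$ put
$$F_t^\mu(x)=\mu\{(p,w):w'q_t(p)\le x\}.$$

**Proposition 1.** *Replacing the forecasts $F_t^w$ by all $F_t^\mu$ with $\mu\in\mathcal M$ does not change $\mathcal R_{T,\mathrm{sort}}$. Moreover, $\mathcal R_{T,\mathrm{sort}}$ is at most $\mathcal R_{T,\mathrm{pw}}$, and it is at most the risk of every linear pool with fixed convex weights.*

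After sorting, rapidly oscillating weights act like random weights. This is the relaxation principle of Young (1969). The resulting class is a random coefficient model, and its connection with the Radon transform (Hoderlein et al., 2010) motivates the Fourier argument in our lower bound.

### 3.2 Pointwise optimality is not sufficient

**Proposition 2.** *Let $Y_t$ be iid uniform on $[0,1]$, and let $Z_t\in\{0,1\}$ be iid fair coins independent of the outcomes. Let $K=2$ and*
$$q_{t,1}(p)=\frac{p+Z_t}{2},\qquad q_{t,2}(p)=\frac{p+1-Z_t}{2}.$$
*Suppose that convex weight functions $w_t$ are computed from rounds $1,\dots,t-1$ only. Suppose also that the unsorted curves $w_t'q_t$, scored by twice the integrated quantile loss, have expected regret at most $o(T)$ against $\mathcal R_{T,\mathrm{pw}}$. Then the sorted forecasts $F_t^{w_t}$ satisfy $\mathbb E\,\mathrm{Reg}_T=T/48+o(T)$.*

In this example $\mathcal R_{T,\mathrm{sort}}=T/6$. The convex aggregation property, which is the guarantee given for pointwise BOA, thus forces a CRPS that is asymptotically 12.5% above the sorted benchmark.

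## 4. Online Learning against the Sorted Benchmark

### 4.1 A lower bound

Define
$$\varphi_K(T)=\begin{cases}T^{1/3}, & 2\le K\le4,\\ T^{1/3}(\log T)^{2/3}, & K=5,\\ T^{(K-2)/(2K-1)}, & K\ge6.\end{cases}$$

**Theorem 1.** *Let $K\ge2$ and $0\le\gamma<1<\Gamma$. There are constants $c,C>0$, depending only on $K,\gamma,\Gamma$, with the following property. For every $T\ge3$ and every procedure, there is an iid setting satisfying* D$(\gamma,\Gamma)$ *in which*
$$\mathbb E\,\mathrm{Reg}_T\ge c\,\varphi_K(T).$$
*The same bound holds against the grid benchmark whenever $M\ge CT^{2/3}$.*

The construction explains the role of five experts. We divide the weights into $n^d$ cells and the levels into $L\ge n$ intervals, and we hide one sign in each pair of a cell and an interval. On the relevant levels the experts' quantile functions are staircases with $n$ steps. The signs cannot be learned if $L^3$ is of order $Tn^{2-2d}$. The resulting regret is of order
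$$Tn^{-d}L^{-2}\asymp T^{1/3}n^{(K-5)/3}.$$

For $K<5$ the coarsest resolution is the hardest, and for $K>5$ the finest one is. For $K=5$ all resolutions are equally hard. We then combine order $\log T$ of them into one comparator by a Riesz product, a device from discrepancy and approximation theory (Halász, 1981; Temlyakov, 1995).

The testing step is Assouad's method (Tsybakov, 2009). The exponent $1/3$ also arises from monotonicity in online isotonic regression (Kotłowski et al., 2016).

### 4.2 A multiscale aggregation procedure

Under a bounded density, fine details of a distribution function are observed with little noise. We therefore split the CRPS into resolutions and give each one its own learning rate. Tang and Yang (2025) use a related wavelet approach for batch distribution regression.

**Resolutions.** There is a compactly supported $\psi\in C^{4d}(\mathbb R)$ with $\int\psi=0$ such that the constant $1$ and the functions
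$$2^{j/2}\sum_{k\in\mathbb Z}\psi(2^j(\cdot+k)-i),\qquad j\ge0,\ 0\le i<2^j,$$
form an orthonormal basis of $L^2[0,1]$ (Daubechies, 1992, Chapters 6–7 and Section 9.3). Let $\Psi$ be the compactly supported primitive of $\psi$. Let $\Phi_j(z)$ be the vector with coordinates $\Phi_{j,i}(z)=\sum_k\Psi(2^j(z+k)-i)$, and append the coordinate $z$ to $\Phi_0$.

Write $G\Phi_j=\int\Phi_j\,dG$. For distribution functions $G,H$ on $[0,1]$, integration by parts and Parseval's identity give
$$\|G-H\|^2=\sum_{j\ge0}2^{-j}|G\Phi_j-H\Phi_j|^2. \tag{2}$$
Since $\Psi$ has compact support, there is a constant $C_0$ such that
$$|\Phi_j^{(k)}(z)|_1\le C_02^{jk}\quad(0\le k\le4d+1,\ |z|\le K),\qquad\int_0^1|\Phi_{j,i}|\le C_02^{-j}. \tag{3}$$

The procedure has two versions. Under D$(0,\Gamma)$ we set $g=2$ and $\sigma_j=C_0\Gamma2^{-j}$. Without a density assumption we set $g=1$ and $\sigma_j=C_0$. In both cases $\mathbb E[|\Phi_{j,i}(Y_t)|\mid\mathcal F_{t-1}]\le\sigma_j$. Thus $F_t\Phi_j$ lies in
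$$\mathcal B_j=\{f:|f|_1\le C_0,\ |f|_\infty\le\sigma_j\}.$$

**Dictionary.** Fix $j$, which we mostly omit from the notation. Put $q_t(0)=q_t(0+)$, and for $u\in[0,1]^d$ let
$$G_t(p,u)=\Phi_j\Big(q_{t,K}(p)+\sum_{k\le d}u_k\big(q_{t,k}(p)-q_{t,K}(p)\big)\Big).$$
Consider a dyadic interval $I=[p_I,p_I+2^{-\ell})\subset[0,1)$ with $\ell\ge j$, and denote its parent by $I^*$. Set
$$G_{t,I}=\begin{cases}G_t(p_I,\cdot), & \ell=j,\\ G_t(p_I,\cdot)-G_t(p_{I^*},\cdot), & \ell>j.\end{cases}$$

Next, take nested partitions of $[0,1]^d$ into dyadic cubes $Q$ of side $2^{-j-m}$, $m\ge0$, with centers $u_Q$ and parents $Q^*$. Let $P_Q$ be the Taylor polynomial of $G_{t,I}$ of degree $4d-1$ at $u_Q$, and put $P_{Q^*}=0$ if $m=0$. Define vectors $c_{t,\iota}$ by
$$P_Q(u)-P_{Q^*}(u)=\sum_{|\alpha|_1<4d}c_{t,\iota}\,\big(2^{j+m}(u-u_Q)\big)^\alpha,\qquad\iota=(I,Q,\alpha).$$
We say that $\iota$ has type $(\ell,m)$. The number of such indices is a constant multiple of $N_{\ell m}=2^{\ell+(j+m)d}$.

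**Candidates and prior.** Let $T_*=T/\log T$ if $d=2g$, and $T_*=T$ otherwise. Put
$$\ell_j=\frac{\log_2T_*-(2d-g)j}{3},\qquad n_{\ell m}=2^{\ell_j+jd-4dm}\max\{2^{-(\ell-\ell_j)/2},\,2^{-2(\ell-\ell_j)}\}. \tag{4}$$
A candidate is a finitely supported family of integers $\nu=(\nu_\iota)$. Its prediction $f_t(\nu)$ is the Euclidean projection onto $\mathcal B_j$ of
$$\bar f_t(\nu)=\sum_\iota\frac{\nu_\iota}{n_{\ell m}}\,c_{t,\iota}.$$
Under the prior $\pi_1$, the $\nu_\iota$ are independent, with probabilities proportional to $\big(n_{\ell m}/(n_{\ell m}+N_{\ell m})\big)^{|\nu_\iota|}$. Since $\sum_{\ell,m}n_{\ell m}<\infty$, the prior is carried by the countable set of candidates and gives each of them positive mass.

**Update.** We use the product update of Cesa-Bianchi et al. (2007) with $\eta_j=1/(32C_0\sigma_j)$:
$$\widehat f_{t,j}=\sum_\nu\pi_t(\nu)f_t(\nu),\qquad r_t(\nu)=2\big\langle f_t(\nu)-\widehat f_{t,j},\ \Phi_j(Y_t)-\widehat f_{t,j}\big\rangle,$$
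$$\pi_{t+1}(\nu)=\pi_t(\nu)\big(1+\eta_jr_t(\nu)\big).$$
The forecast $\widetilde F_t$ is the distribution function $G$ on $[0,1]$ that minimizes $\sum_j2^{-j}|G\Phi_j-\widehat f_{t,j}|^2$.

### 4.3 The procedure and its optimality

**Theorem 2.** *Let $K\ge2$, $T\ge3$ and $x>0$.*

*(a) Under* D$(0,\Gamma)$*, the version $g=2$ satisfies*
$$P\big(\mathrm{Reg}_T\le C(\varphi_K(T)+x)\big)\ge1-e^{-x},$$
*where $C$ depends only on $K$ and $\Gamma$.*

*(b) Without a density assumption, the version $g=1$ satisfies the same bound, with $C$ depending only on $K$, if $\varphi_K(T)$ is replaced by $T^{1/3}$ for $K=2$, by $T^{1/3}(\log T)^{2/3}$ for $K=3$, and by $T^{(K-1)/(2K)}$ for $K\ge4$.*

Neither part needs independence, stationarity or a correctly specified model. Integrating over $x$ and using Theorem 1 gives our main conclusion. For fixed $K\ge2$ and $0\le\gamma<1<\Gamma$,
$$\inf_{\text{procedures}}\ \sup_{\mathrm D(\gamma,\Gamma)}\ \mathbb E\,\mathrm{Reg}_T\ \asymp\ \varphi_K(T).$$

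For each fixed $K$, the square-root dependence on $T$ in the convex aggregation bound of Berrisch and Ziel (2023) can therefore be improved, even against the stronger benchmark. Against that benchmark, however, no exponent below $1/2$ is valid for all $K$.

The rate does not depend on $\gamma$. This is a real difference from the pointwise benchmark. There, a density bounded below on $[0,1]$ makes the quantile loss stochastically exp-concave in the weights, so an online Newton step at each level has logarithmic regret (Wintenberger, 2024).

## 5. Summary and Conclusion

Sorting enlarges the set of forecasts that pointwise weights can represent, and pointwise optimization can miss the gain. For fixed $K$ and bounded densities on $[0,1]$, we determined the cost of competing with this larger set up to constant factors. The exponent equals $1/3$ up to five experts and then increases towards $1/2$.

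Several questions remain open. Our procedure aggregates infinitely many candidates, uses $T$ and $\Gamma$, and need not report a sorted convex combination. We do not know whether an efficient weighting algorithm attains the same rate. Without a density bound, Theorems 1 and 2 match for $K=2$, differ by a logarithmic factor for $K=3$, and leave a polynomial gap for $K\ge4$. Finally, we have not determined how the constants depend on $K$, and the lower bound does not cover a grid that stays fixed as $T$ grows.

## Appendix

Constants $c,C>0$ may change from line to line. They depend only on the parameters allowed in the respective statement.

### Proof of Proposition 1

Every $w$ corresponds to an element of $\mathcal M$, namely the law of $(U,w(U))$ for uniform $U$.

Conversely, fix $\mu\in\mathcal M$ and split $(0,1)$ into $M$ equal intervals. For each $i$, draw $(P_i,W_i)$ independently from $\mu$ conditioned on the $i$-th interval. The function
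$$H_t=\frac1M\sum_i\mathbb 1\{W_i'q_t(P_i)\le\cdot\}$$
has mean $F_t^\mu$ and pointwise variance at most $1/(4M)$.

Let $w$ equal $W_i$ on the $i$-th interval. The oscillations of all experts over all intervals sum to at most $K$, so
$$\|F_t^w-H_t\|^2\le\int|F_t^w-H_t|\le K/M .$$
The same holds for $F_t^W$, because $p_i$ lies in the $i$-th interval. Averaging over the draws, we get for every $q_t$
$$\mathbb E\|F_t^w-F_t^\mu\|^2\le3K/M,\qquad\mathbb E\|F_t^W-F_t^\mu\|^2\le3K/M. \tag{5}$$
Letting $M\to\infty$ proves the first claim.

A linear pool equals $F_t^\mu$ when $w$ is a random vertex of $\Delta_K$, independent of $p$. Finally, sorting a curve $z(p)$ preserves $\int(z(p)-y)^+dp$. By the Hardy–Littlewood inequality it does not decrease $\int p\,z(p)\,dp$. So it does not increase the integrated quantile loss. Applying this to measurable pointwise near-minimizers gives $\mathcal R_{T,\mathrm{sort}}\le\mathcal R_{T,\mathrm{pw}}$. ∎

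### Proof of Proposition 2

For $z\in[0,1]$ we have $2\,\mathbb E\,\mathrm{QL}_p(z,Y_t)=(z-p)^2+p(1-p)$. A curve $z(\cdot)$ therefore has risk $1/6+\|z-\mathrm{id}\|^2$. The equally weighted linear pool is the uniform distribution, so $\mathcal R_{T,\mathrm{sort}}=T/6$ by Proposition 1.

Equal quantile weights give $\bar z(p)=p/2+1/4$, and $\|\bar z-\mathrm{id}\|^2=1/48$. Hence $\mathcal R_{T,\mathrm{pw}}\le T/6+T/48$.

The forecaster's curve is $z_t=\bar z+(Z_t-\tfrac12)(w_{t,1}-\tfrac12)$. Since $Z_t$ is independent of $w_t$,
$$\mathbb E\|z_t-\mathrm{id}\|^2=\tfrac1{48}+\mathbb E\|z_t-\bar z\|^2 .$$
The assumption now implies $\sum_t\mathbb E\|z_t-\bar z\|^2=o(T)$. As $\bar z$ is increasing, the sorted curve $z_t^*$ satisfies $\|z_t^*-\bar z\|\le\|z_t-\bar z\|$. By Cauchy–Schwarz, $\sum_t\mathbb E\|z_t^*-\mathrm{id}\|^2=T/48+o(T)$. ∎

### Proof of Theorem 1

**Step 1: The experts.** Put
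$$\kappa=\frac1{28d},\quad\lambda=\min\Big\{\frac12,\ 1-\gamma,\ \frac{\kappa(\Gamma-1)}2\Big\},\quad p_0=(1-\lambda)\Big(\frac12+\kappa\Big).$$
Let $a\in\mathcal A=[1,6]\times[-2,2]^{d-1}$, and let $s:(0,1]\to[0,1]$ be nondecreasing and left-continuous. Define the experts on three ranges of levels:

- For $p\le p_0$, let $q_1(p)=p/(1-\lambda)$ and $q_k(p)=0$ for $k\ge2$.
- For $p=p_0+\lambda v$ with $v\in(0,1]$, let $q_K(p)=\frac12+\kappa s(v)$ and $q_k(p)=q_K(p)+\kappa d\,a_k$ for $k\le d$.
- For $p>p_0+\lambda$, let $q_K(p)=(p-\lambda)/(1-\lambda)$ and $q_k(p)=1$ for $k\le d$.

In the middle range all values lie in $[1/4,3/4]$, and $q_K\le\frac12+\kappa\le q_1$. So these are valid quantile functions.

Let $\rho\ge0$ be a function on $[0,1]\times[0,1]^d$ with $\int\rho(v,u)\,du=1$ for almost all $v$. Define $\mu(\rho)\in\mathcal M$ as follows. It selects expert $1$ in the first range and expert $K$ in the third. In the middle range it uses $w=(u/d,\,1-\sum_ku_k/d)$, where $u$ has density $\rho(v,\cdot)$. Then
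$$F^{\mu(\rho)}(x)=(1-\lambda)x+\lambda\,(A\rho)\Big(\frac{x-1/2}{\kappa}\Big),$$
where
$$(A\rho)(z)=\iint\mathbb 1\{s(v)+a'u\le z\}\,\rho(v,u)\,du\,dv .$$
With the norm on the right taken over $\mathbb R$, it follows that
$$\|F^{\mu(\rho)}-F^{\mu(\tilde\rho)}\|^2=\lambda^2\kappa\,\|A(\rho-\tilde\rho)\|^2. \tag{6}$$
If $\rho\le2$, then $A\rho$ is $2$-Lipschitz because $a_1\ge1$. In that case the density of $F^{\mu(\rho)}$ lies in $[1-\lambda,1+2\lambda/\kappa]\subset[\gamma,\Gamma]$, and it is at least $1/2$.

**Step 2: One scale.** Let $n\le L$ be powers of two. Let $I$ range over the $L$ dyadic intervals of length $1/L$, and let $Q$ range over the $n^d$ dyadic cubes of side $1/n$. Let $h_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Define $h_Q$ likewise by halving $Q$ in its first coordinate. For real coefficients $\theta$ put
$$f_\theta(v,u)=\sum_{I,Q}\theta_{I,Q}\,h_I(v)h_Q(u).$$
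For a sign vector $\varepsilon$, the function $\rho=1+f_\varepsilon$ is admissible in Step 1 and is at most $2$.

The *design of scale $(n,L)$* draws $a$ uniformly from $\mathcal A$ and sets $s(v)=n^{-1}\sum_{i=1}^n\mathbb 1\{v>\tau_i\}$. The $\tau_i$ are independent of each other and of $a$. With probability $1/2$ we take $\tau_i=(i-1)/n$. Otherwise $\tau_i$ is the midpoint of a uniformly chosen $I\subset[(i-1)/n,i/n]$, and we call this $I$ *active*. Each $I$ is active with probability $n/(2L)$.

Let $H_Q(z)=\int\mathbb 1\{a'u\le z\}h_Q(u)\,du$. Since $\int h_Q=0$ and $a_1\ge1$,
$$|H_Q|\le n^{-d},\qquad|H_Q'|\le n^{1-d},\qquad H_Q=0\text{ outside an interval of length }C/n. \tag{7}$$
We have $A(h_Ih_Q)=\int h_I(v)H_Q(\cdot-s(v))\,dv$. This vanishes if $I$ is inactive. If $\tau_i$ is the midpoint of $I$, then
$$A(h_Ih_Q)=\frac1{2L}\Big[H_Q\Big(\cdot-\frac{i-1}n\Big)-H_Q\Big(\cdot-\frac in\Big)\Big]. \tag{8}$$

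Let $Y$ have the conditional law $F^{\mu(1+f_\varepsilon)}$. Flipping $\varepsilon_{I,Q}$ changes its density only if $I$ is active. By (7) and (8), the change is then at most $Cn^{1-d}/L$, on a set of length at most $C/n$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, and all densities are at least $1/2$. So for one round, including the design,
$$\mathrm{KL}\le C_1\,n^{2-2d}L^{-3}, \tag{9}$$
where we take $C_1\ge1$.

**Step 3: Separation.** We claim that for all $\theta$, with the expectation taken over the design,
$$\mathbb E\|Af_\theta\|^2\ge c\,n^{-2d}L^{-3}|\theta|^2. \tag{10}$$
By (8), $Af_\theta=\sum_iX_i$, where $X_i$ depends only on $(a,\tau_i)$. Given $a$, the $X_i$ are independent and each vanishes with probability at least $1/2$. Cauchy–Schwarz gives $\|\mathbb E[X_i\mid a]\|^2\le\frac12\mathbb E[\|X_i\|^2\mid a]$. Adding the conditional variances, we obtain
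$$\mathbb E\|Af_\theta\|^2\ge\frac12\sum_i\mathbb E\|X_i\|^2=\frac{n}{16L^3}\sum_I\mathbb E\|G_I-G_I(\cdot-1/n)\|^2, \tag{11}$$
where $G_I=\sum_Q\theta_{I,Q}H_Q$.

Let $k_Q/n$ be the lower corner of $Q$, and put $P_I(\xi)=\sum_Q\theta_{I,Q}e^{-\mathrm i\xi'k_Q}$. Let $\widehat h$ be the Fourier transform of $h_{[0,1]^d}$. The Fourier transform of $G_I'$ at the frequency $n\omega$ equals $n^{-d}\widehat h(\omega a)P_I(\omega a)$. By Plancherel's theorem,
$$\|G_I-G_I(\cdot-1/n)\|^2=\frac{2}{\pi}\,n^{-2d-1}\int\frac{\sin^2(\omega/2)}{\omega^2}\,|\widehat h(\omega a)P_I(\omega a)|^2\,d\omega .$$

Keep only $\omega\in[\pi/2,\pi]$. For these $\omega$, the density of $\omega a$ is bounded below on the cube $[\pi,3\pi]\times[-\pi,\pi]^{d-1}$. On that cube,
$$|\widehat h(\xi)|=\frac{\sin^2(\xi_1/4)}{\xi_1/4}\prod_{k\ge2}\Big|\frac{\sin(\xi_k/2)}{\xi_k/2}\Big|\ge c .$$
The cube is a full period of $P_I$, so $|P_I|^2$ integrates over it to $(2\pi)^d\sum_Q\theta_{I,Q}^2$. Hence the $I$-th expectation in (11) is at least $c\,n^{-2d-1}\sum_Q\theta_{I,Q}^2$. This proves (10).

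**Step 4: The forecaster's error.** Take $J$ scales $(n_j,L_j)$, $0\le j<J$, such that
$$n_j^{2d-2}L_j^3\ge2C_1T/J. \tag{12}$$
Draw independent uniform sign vectors $\varepsilon^j$ once, and write $f_j=f_{\varepsilon^j}$. In every round, independently, choose $j$ uniformly, draw a design of scale $j$, and draw $Y_t$ from $F_t=F_t^{\mu(1+f_j)}$. The input $Z_t$ consists of $j$ and the design. For fixed signs, this is an iid setting that satisfies D$(\gamma,\Gamma)$.

Fix $t$ and $j$, and condition on the earlier rounds and on the procedure's randomization. The forecast is then a function of the design. Let $\widehat\varepsilon$ minimize $\|\widetilde F_t-F_t^{\mu(1+f_\varepsilon)}\|^2$, averaged over the design of scale $j$, among all sign vectors $\varepsilon$. By the triangle inequality, (6) and (10), the design average of $\|\widetilde F_t-F_t\|^2$ is at least $c\,n_j^{-2d}L_j^{-3}$ times the number of coordinates in which $\widehat\varepsilon$ and $\varepsilon^j$ differ.

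A round uses scale $j$ with probability $1/J$. By (9) and (12), flipping one sign changes the law of all earlier rounds by a divergence of at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. So each of the $L_jn_j^d$ signs is estimated wrongly with probability at least $1/4$. Therefore
$$\mathbb E\|\widetilde F_t-F_t\|^2\ge\frac{c_1}{J}\sum_{j<J}n_j^{-d}L_j^{-2}, \tag{13}$$
where $c_1>0$ does not depend on the chosen scales.

**Step 5: The cases $K\ne5$.** Take $J=1$. By Proposition 1, the infimum in (1) is then zero.

For $K\le4$, take $n_0=1$, and let $L_0\asymp T^{1/3}$ be the smallest power of two satisfying (12). Then (13) gives $\mathbb E\,\mathrm{Reg}_T\ge cT^{1/3}$.

For $K\ge6$, let $n_0=L_0\asymp T^{1/(2d+1)}$ be the smallest power of two satisfying (12). Then
$$\mathbb E\,\mathrm{Reg}_T\ge c_1Tn_0^{-d-2}\ge cT^{(d-1)/(2d+1)}=c\,\varphi_K(T).$$

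**Step 6: The case $K=5$.** Now $d=4$. Let $\Lambda\ge2$ be a power of two, to be fixed below, and let $J=1+\lfloor(\log_\Lambda T)/18\rfloor$. Let $L_0$ be the smallest power of two with $L_0^3\ge2C_1T/J$, and put
$$n_j=\Lambda^j,\qquad L_j=L_0\Lambda^{-2j}.$$
Then (12) holds. Also $n_j\le L_j$, since $\Lambda^{9(J-1)}\le\sqrt T\le L_0^3$. The right side of (13) equals $c_1L_0^{-2}$.

We need one comparator that is accurate at all scales. Take
$$\rho=\prod_{j<J}(1+f_j)=1+\sum_{S\ne\emptyset}f_S,\qquad f_S=\prod_{j\in S}f_j .$$
Clearly $\rho\ge0$. Let $i=\min S$ and $k=\max S$. Among the scales in $S$, scale $i$ has the shortest intervals and scale $k$ has the smallest cubes. Hence
$$f_S=\sum_{I\text{ of scale }i}\ \sum_{Q\text{ of scale }k}\zeta_{S,I,Q}\,h_Ih_Q .$$
Up to a deterministic sign, $\zeta_{S,I,Q}$ is the product over $j\in S$ of the sign attached to the rectangle of scale $j$ that contains $I\times Q$.

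This expansion shows that $\int\rho\,du=1$, so $\rho$ is admissible. Moreover, the factors of $\zeta_{S,I,Q}$ determine $S$. The factor of scale $i$ determines $I$, and the factor of scale $k$ determines $Q$. So the $\zeta_{S,I,Q}$ are distinct monomials in independent signs, and thus orthonormal.

Fix any realization of the design of scale $j$, and let $\delta_I$ be the oscillation of $s$ on the interior of $I$. Since $\int h_I=0$, (7) gives
$$\|A(h_Ih_Q)\|^2\le L_i^{-2}\sup_{|\delta|\le\delta_I}\|H_Q-H_Q(\cdot-\delta)\|^2\le CL_i^{-2}n_k^{-9}\min(1,n_k\delta_I)^2 .$$
At most $n_j$ intervals have $\delta_I>0$. If $k<j$, then $L_i\ge L_j\ge n_j$, so in addition $\delta_I\le1/n_j$. For both $k\ge j$ and $k<j$ we conclude that
$$n_k^{-1}\sum_I\min(1,n_k\delta_I)^2\le\Lambda^{-|k-j|}.$$

There are $n_k^4$ cubes, and $L_i^{-2}n_k^{-4}=L_0^{-2}\Lambda^{-4(k-i)}$. At most $2^{k-i}$ sets $S$ have minimum $i$ and maximum $k$. Averaging over the signs and using orthonormality,
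$$\mathbb E\|A(\rho-1-f_j)\|^2\le CL_0^{-2}\sum_{\substack{i\le k\\(i,k)\ne(j,j)}}(2\Lambda^{-4})^{k-i}\Lambda^{-|k-j|}\le\frac{C}{\Lambda L_0^2},$$
where $C$ does not depend on $\Lambda$ or $J$.

By (6), we can fix $\Lambda$ so large that $\mathbb E\|F_t^{\mu(\rho)}-F_t\|^2\le c_1L_0^{-2}/4$. Together with (1), (13) and Proposition 1, this yields
$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac34c_1TL_0^{-2}\ge cT^{1/3}J^{2/3}\ge c\,\varphi_5(T).$$

**Step 7: Conclusion.** The bounds in Steps 5 and 6 are averages over the signs, so they hold for some fixed choice of signs.

For the grid benchmark, let $\mu$ be the comparator used above. By (5), there are random grid weights whose expected squared error per round is at most $2\,\mathbb E\|F_t^\mu-F_t\|^2+6K/M$. The first term is at most half of the right side of (13). Since $\varphi_K(T)\ge T^{1/3}$, the second term is at most a quarter of it when $M\ge CT^{2/3}$ with $C$ large. ∎

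### Proof of Theorem 2

**Step 1: Aggregation at one resolution.** We pass from a second-order bound to conditional risks, in the spirit of Wintenberger (2017). Fix $j$ and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Put $b_t=F_t\Phi_j$ and $y=f_t(\nu)-\widehat f_{t,j}$.

We have $|r_t(\nu)|\le8C_0\sigma_j$, so $|\eta_jr_t(\nu)|\le1/4$. Also $\sum_\nu\pi_t(\nu)r_t(\nu)=0$. Thus every $\pi_t$ is a probability distribution.

Apply the inequality $\langle y,f\rangle^2\le|f|_1\sum_iy_i^2|f_i|$ to $f=\Phi_j(Y_t)$ and to $f=\widehat f_{t,j}$. This gives $\mathbb E_tr_t(\nu)^2\le16C_0\sigma_j|y|^2$. Define
$$D_t(\nu)=|\widehat f_{t,j}-b_t|^2-|f_t(\nu)-b_t|^2=\mathbb E_tr_t(\nu)-|y|^2 .$$
Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$,
$$\mathbb E_t\big(1+\eta_jr_t(\nu)\big)^{-1}\le1-\eta_jD_t(\nu)\le e^{-\eta_jD_t(\nu)}.$$
Hence $\prod_te^{\eta_jD_t(\nu)}/(1+\eta_jr_t(\nu))$ has expectation at most one. Furthermore, $\pi_1(\nu)\prod_t(1+\eta_jr_t(\nu))=\pi_{T+1}(\nu)\le1$. These two facts give
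$$\mathbb E\sum_\nu\pi_1(\nu)^2\exp\Big(\eta_j\sum_tD_t(\nu)\Big)\le1 .$$
By Markov's inequality and a union bound over $j$, with probability at least $1-e^{-x}$,
$$2^{-j}\sum_tD_t(\nu)\le C2^{-gj}\Big(\log\frac1{\pi_1(\nu)}+x+j+1\Big)\quad\text{for all }j\text{ and }\nu. \tag{14}$$
We fix a realization for which (14) holds. We also fix an arbitrary weight function $w$, and let $u(p)$ denote its first $d$ coordinates.

**Step 2: Expansion of the comparator.** Let $\chi_t$ be the measure on $[0,1)$ with $\chi_t([p,\tilde p))=|q_t(\tilde p)-q_t(p)|_1$. Its total mass is at most $K$. For $I$ of length $2^{-\ell}$, put
$$B_{t,I}=\begin{cases}1, & \ell=j,\\ \min\{1,\,2^j\chi_t([p_{I^*},p_I))\}, & \ell>j.\end{cases}$$

The derivative $\partial_u^\alpha G_t(p,u)$ equals a derivative of $\Phi_j$ of order $|\alpha|_1$, multiplied by $\prod_k(q_{t,k}(p)-q_{t,K}(p))^{\alpha_k}$. So (3) and the mean value theorem give
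$$|\partial^\alpha G_{t,I}|\le C2^{j|\alpha|_1}B_{t,I}\qquad(|\alpha|_1\le4d).$$
By Taylor's theorem, $|P_Q-P_{Q^*}|\le C2^{-4dm}B_{t,I}$ on $Q$. All norms on polynomials of bounded degree are equivalent, so
$$|c_{t,\iota}|\le C2^{-4dm}B_{t,I}. \tag{15}$$

Define coefficients, which do not depend on $t$, by
$$\beta_\iota=\int_I\mathbb 1\{u(p)\in Q\}\big(2^{j+m}(u(p)-u_Q)\big)^\alpha dp .$$
For fixed $I$ and $m$ they satisfy
$$\sum_{Q,\alpha}|\beta_\iota|\le C2^{-\ell}. \tag{16}$$

The sum of $\beta_\iota c_{t,\iota}$ over all types with $\ell,m\le k$ telescopes. It equals the integral over $p$ of a Taylor polynomial of $G_t(2^{-k}\lfloor2^kp\rfloor,\cdot)$, evaluated at $u(p)$. This polynomial belongs to the cube of side $2^{-j-k}$ that contains $u(p)$. By left-continuity and dominated convergence, the sum tends to
$$\int_0^1G_t(p,u(p))\,dp=F_t^w\Phi_j\qquad(k\to\infty).$$

**Step 3: Random rounding.** We use a multilevel form of Maurey's empirical method (Pisier, 1981; Ball and Pajor, 1990). Round each $n_{\ell m}\beta_\iota$, independently and without bias, to a neighboring integer $\nu_\iota$. Write $\mathsf E$ for the expectation over this rounding. Then
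$$\mathsf E|\nu_\iota|=n_{\ell m}|\beta_\iota|,\qquad\operatorname{Var}\nu_\iota\le n_{\ell m}|\beta_\iota| .$$
By (16) and $\sum n_{\ell m}<\infty$, the family $\nu$ is almost surely finitely supported. Put
$$V_{j\ell}=\frac{2^{-j}}T\sum_t\sum_{|I|=2^{-\ell}}B_{t,I}^2 .$$
We have $V_{jj}=1$. For $\ell>j$ the intervals $[p_{I^*},p_I)$ are disjoint, so $\min(1,z)^2\le z$ gives $V_{j\ell}\le K$.

By (15) and (16), the variances of the terms of $\bar f_t(\nu)$ are summable. With Step 2, it follows that $\mathsf E\bar f_t(\nu)=F_t^w\Phi_j$ and
$$2^{-j}\sum_t\mathsf E|\bar f_t(\nu)-F_t^w\Phi_j|^2\le C\sum_{\ell\ge j}\sum_{m\ge0}\frac{T2^{-\ell}V_{j\ell}\,2^{-8dm}}{n_{\ell m}}\le C\sum_{\ell\ge j}\frac{T2^{-\ell}V_{j\ell}}{n_{\ell0}}. \tag{17}$$

Next we bound the prior term. Abbreviate $n=n_{\ell m}$ and $N=N_{\ell m}$. A coordinate of this type contributes $|\nu_\iota|\log(1+N/n)+\log(1+2n/N)$ to $\log(1/\pi_1(\nu))$. Recall that $\log(1+z)\le z^\theta/\theta$ for $0<\theta<1$. By (16), the expected contribution of the whole type is therefore at most
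$$C\big[n\log(1+N/n)+N\log(1+2n/N)\big]\le\frac{C}{\theta(1-\theta)}\,n^{1-\theta}N^\theta .$$
We take $\theta_\ell=3/4$ if $\ell<\ell_j$, and $\theta_\ell=1/(6d+3)$ otherwise. In both cases the bound decays in $m$ at least as fast as $2^{-dm/4}$. Thus
$$\mathsf E\log\frac1{\pi_1(\nu)}\le C\sum_{\ell\ge j}n_{\ell0}^{1-\theta_\ell}N_{\ell0}^{\theta_\ell}. \tag{18}$$

**Step 4: Combining the resolutions.** Since $b_t\in\mathcal B_j$, the projection onto $\mathcal B_j$ does not increase the distance to $b_t$. By unbiasedness,
$$\mathsf E|f_t(\nu)-b_t|^2\le|F_t^w\Phi_j-b_t|^2+\mathsf E|\bar f_t(\nu)-F_t^w\Phi_j|^2 .$$
By (2), $\widetilde F_t$ is a Hilbert space projection onto a closed convex set that contains $F_t$. Hence
$$\|\widetilde F_t-F_t\|^2\le\sum_j2^{-j}|\widehat f_{t,j}-F_t\Phi_j|^2 .$$

Now put
$$R_j=T_*^{1/3}2^{j(d-2g)/3},\qquad\omega(\delta)=\min\{2^{\delta/4},\,2^{-\delta d/(2d+1)}\}.$$
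By (4), $R_j=2^{\ell_j+(d-g)j}=T_*2^{-2\ell_j-jd}$. Substituting the definitions gives
$$2^{-gj}n_{\ell0}^{1-\theta_\ell}N_{\ell0}^{\theta_\ell}=R_j\,\omega(\ell-\ell_j),\qquad\frac{T_*2^{-\ell}}{n_{\ell0}}\le R_j\,\omega(\ell-\ell_j).$$
Average (14) over the rounding, insert (17) and (18), and sum over $j$. The resulting bound does not depend on $w$. So (1) and (2) give
$$\mathrm{Reg}_T\le C(1+x)+C\sum_{j\ge0}\sum_{\ell\ge j}R_j\,\omega(\ell-\ell_j)\Big(1+\frac T{T_*}V_{j\ell}\Big). \tag{19}$$

**Step 5: Summation.** Let $j^*=(\log_2T_*)/(2d+3-g)$. For every $j$ we have $\sum_\ell\omega(\ell-\ell_j)\le C$. For $j>j^*$ we also have $j-\ell_j\ge(2d+1)(j-j^*)/3$, and therefore
$$R_j\sum_{\ell\ge j}\omega(\ell-\ell_j)\le CR_j2^{-d(j-j^*)/3}=CR_{j^*}2^{-2g(j-j^*)/3}.$$
It follows that
$$\sum_{j\ge0}\sum_{\ell\ge j}R_j\,\omega(\ell-\ell_j)\le C\Big(R_{j^*}+\sum_{j\le j^*}R_j\Big)\le C\begin{cases}T_*^{1/3}, & d<2g,\\ T_*^{1/3}\log T, & d=2g,\\ T_*^{(K-g)/(2K+1-g)}, & d>2g.\end{cases} \tag{20}$$
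If $d\ne2g$, then $T_*=T$. Since $V_{j\ell}\le K$, the theorem follows from (19) and (20).

**Step 6: The critical case $d=2g$.** Here $R_j=T_*^{1/3}$ and $\ell-\ell_j=(\ell+gj)-\ell_0$. The point is that the resolutions must share the total variation of the experts' quantile functions. We claim that for every integer $k$,
$$\sum_{j\ge0:\ k-gj\ge j}V_{j,k-gj}\le1+4K. \tag{21}$$

At most one term has $\ell=j$, and that term equals one. For $\ell=k-gj>j$, let $I_j(p)$ be the dyadic interval of length $2^{-\ell}$ that contains $p$, and put $z_j(p)=2^j\chi_t(I_j(p))$. The nonempty intervals $[p_{I^*},p_I)$ are distinct dyadic intervals of length $2^{-\ell}$. Hence
$$2^{-j}\sum_IB_{t,I}^2\le\sum_I2^{-j}\min\{1,2^j\chi_t(I)\}^2=\int\min\{z_j(p),1/z_j(p)\}\,d\chi_t(p).$$
The interval $I_j(p)$ grows with $j$, so $z_{j+1}(p)\ge2z_j(p)$. The integrands therefore sum over $j$ to at most $4$. Averaging over $t$ proves (21).

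Grouping the terms by $k=\ell+gj$ now gives $\sum_{j,\ell}\omega(\ell-\ell_j)V_{j\ell}\le C$. With (19), (20) and $T/T_*=\log T$, we obtain
$$\mathrm{Reg}_T\le C\big(x+T_*^{1/3}\log T\big)=C\big(x+T^{1/3}(\log T)^{2/3}\big).\qquad∎$$
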